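# Sharp Online Thresholds for Balanced Independent Sets with Uncertain Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $p\in(0,1)$ and $\gamma\in(0,\frac12]$, and let $\ell=\log_{1/(1-p)}n$. Dhawan, Kızıldağ and Maitra showed that the largest $\gamma$-balanced independent set in $G_{\rm bip}(n,p)$ has size about $\ell/(\gamma(1-\gamma))$, while online algorithms stop at $\alpha_{\rm COMP}=\ell/\gamma$. Their lower bound concerns algorithms that know nothing about unrevealed edges. We determine how far this assumption can be relaxed when the algorithm receives advice about the whole graph. The advice is arbitrary, except that each pair must remain an edge with probability at least $\lambda/\ell$, given the advice and all other pairs.

For every fixed $\lambda>0$ we find the exact first-order threshold for the best such advice. If the algorithm chooses the arrival order, the threshold is $a\ell$, where
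$$a=\frac1\gamma+\frac{e^{-\lambda\gamma a}}{1-\gamma}.$$
If the order is uniformly random and not known in advance, a different explicit formula applies, and it equals $\alpha_{\rm COMP}$ once $\lambda$ reaches a finite critical value. The lower bounds allow unlimited computation and give success probability $o(1)$. The matching algorithms use a noisy copy of the graph and run in quasi-polynomial time. We also obtain the corresponding threshold for independent sets in $G(n,p)$.

## 1 Introduction

This paper asks how much an online algorithm can be told about a dense random bipartite graph before it becomes able to find large balanced independent sets.

Fix $p\in(0,1)$, and put $b=1/(1-p)$ and $\ell=\log_b n$. With high probability (whp), the independence number of $G(n,p)$ is about $2\ell$, and the greedy algorithm finds a set of size about $\ell$ [GM75, BE76]. Karp [Kar76] asked whether an efficient algorithm can improve on greedy by a constant factor. Gamarnik, Kızıldağ and Warnke [GKW25] proved that no *online* algorithm can. Such an algorithm sees the vertices one at a time and must accept or reject each on arrival.

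### 1.1 Random Bipartite Graphs with Advice

The graph $G\sim G_{\rm bip}(n,p)$ has sides $L,R$ of size $n$, and each pair in $L\times R$ is an edge independently with probability $p$. Fix $\gamma\in(0,\frac12]$. An independent set $I$ is *$\gamma$-balanced* if $|I\cap L|$ or $|I\cap R|$ differs from $\gamma|I|$ by less than one. Set
$$\alpha_{\rm STAT}=\frac{\ell}{\gamma(1-\gamma)},\qquad \alpha_{\rm COMP}=\frac{\ell}{\gamma}.$$
Dhawan, Kızıldağ and Maitra [DKM25] proved that these are, to first order, the largest size of such a set and the largest size attainable online.

They also showed that $\alpha_{\rm COMP}$ can be exceeded by an algorithm that may query future edges. Such queries return exact answers. We consider information about the future that may be almost complete, but never certifies that a pair is a non-edge. Write $G_e$ for the indicator that $e$ is an edge, and $G_{-e}$ for the indicators of all other pairs.

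**Definition 1.1.** *Advice* is a random variable $\Pi$ jointly distributed with $G$. It is *$\eta$-uncertain* if, for every pair $e$,
$$\mathbb P[G_e=1\mid \Pi,G_{-e}]\ge\eta\quad\text{almost surely.}$$

The length of the advice and the cost of computing it are unrestricted. The edges need not be independent given the advice. Here are two examples.

**Noisy Copies.** For $\eta\le p$, obtain $H_\eta$ from $G$ by resampling each pair independently with probability $\eta/p$. Then $H_\eta\sim G_{\rm bip}(n,p)$. Given $H_\eta$, the pairs of $G$ are independent. A non-edge of $H_\eta$ is an edge of $G$ with probability $\eta$, and an edge of $H_\eta$ is one with probability at least $p$. Thus $H_\eta$ is $\eta$-uncertain. When $\eta\to0$, it reveals a $1-o(1)$ fraction of the entropy of $G$.

**Private Advisers.** Suppose an adviser sees $G$ and sends a random message, and changing one pair changes the probability of each message by a factor of at most $e^{\rho}$. This is edge differential privacy [DMNS06]. By Bayes' rule, the message is $pe^{-\rho}$-uncertain.

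### 1.2 Summary of Main Results

The transition occurs when $\eta$ has order $1/\log n$. We write $\eta=\lambda/\ell$, with $\lambda>0$ fixed.

**Theorem 1.2** (Informal, see Theorems 3.2 and 3.3). *Suppose the algorithm chooses the arrival order and has unlimited running time. With the best $(\lambda/\ell)$-uncertain advice, the threshold for finding a $\gamma$-balanced independent set online is the solution $\alpha$ of*
$$\alpha=\alpha_{\rm COMP}+(\alpha_{\rm STAT}-\alpha_{\rm COMP})\,e^{-\lambda\gamma\alpha/\ell}.$$
*A noisy copy of the graph attains this threshold.*

So the barrier of [DKM25] survives all $\eta$-uncertain advice when $\eta\log n\to\infty$. This condition is optimal, since the barrier is broken for every finite $\lambda$.

Without advice, the threshold is the same whether the order is chosen or random [DKM25]. With advice, the two models separate.

**Theorem 1.3** (Informal, see Theorems 3.2 and 3.3 and Corollary 3.4). *If the order is instead uniformly random and not known in advance, the threshold is given by (3.3) below, and a noisy copy again attains it. There is a finite $\lambda_c(\gamma)$ such that the threshold equals $\alpha_{\rm COMP}$ exactly when $\lambda\ge\lambda_c(\gamma)$. For $\gamma=\frac12$, the threshold is*
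$$\alpha_{\rm COMP}\cdot\max\Big\{1,\frac{\ln(1+2\lambda)}{\lambda}\Big\},$$
*and $\lambda_c(\frac12)\approx1.256$.*

In $G(n,p)$, the threshold is $\ell\max\{1,\ln(1+2\lambda)/\lambda\}$ in both arrival models (Theorem 3.6). The gain from choosing the order therefore comes from having two sides.

### 1.3 Proof Overview

**Achievability result.** The algorithm finds a large independent set in $H_\eta$, which we call the *pool*. Inside the pool, $G$ is a random bipartite graph of bounded average degree. If the algorithm controls the order, it takes the smaller side first and then the compatible vertices of the other side. In random order, it runs greedy on the pool. In both cases the shape of the pool is chosen to compensate for the losses.

**Impossibility result.** We show that every successful algorithm is effectively confined to a pool, in which it loses vertices at least as fast as under independent noise. There are four steps.

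1. A first moment argument shows that, at a suitable stopping time, all large sparse extensions of the current set are nearly covered by $O(\ell)$ vertices.
2. This cover depends on unrevealed edges, so conditioning on it could destroy their uncertainty. We replace it by a random cover, obtained by rounding the minimizer of a strongly convex function. Its law barely changes when one edge changes.
3. Inside the cover we construct $e^{o(\ell)}$ candidate pools. A martingale bounds the acceptance rate in all of them at once, and one of them is sparse and nearly contains the output.
4. The resulting constraints converge to a control problem, which we solve for each arrival model.

### 1.4 Open Problems

**Success Probabilities.** Above the threshold we prove that the success probability is $o(1)$. Below $\alpha_{\rm STAT}$, a noisy copy always permits success probability $n^{-O(1)}$ (Remark 3.5). The optimal rate of decay remains open.

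**Hypergraphs.** Online thresholds without advice are known for dense multipartite hypergraphs [DDK+26]. It would be interesting to find the thresholds with uncertain advice, and to decide whether processing the parts one after another is still optimal.

## 2 Online Barriers and Noisy Advice: Prior Work

**Online Lower Bounds.** The Overlap Gap Property was introduced by Gamarnik and Sudan [GS14]. Versions involving many solutions give sharp bounds for local and low-degree algorithms on sparse graphs [RV17, Wei22], including bipartite graphs [PW24]. The online argument of [GKW25] stops the algorithm and resamples the future. It has been extended to balanced independent sets [DKM25], hypergraphs [DDK+26] and common induced subgraphs [GRS26]. For induced matchings, [DKM+26] replaces the resampling by a conditional first moment bound.

These arguments use the fact that unrevealed pairs keep their original distribution. Our advice can lower the conditional edge probability from $p$ to $O(1/\log n)$ and can make the edges dependent. The lower bound of [GKW25] does allow a small budget of exact look-ahead queries inside the output. That restriction is incomparable with ours, since our advice may concern every pair of the output.

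**Algorithms with Predictions.** Unreliable predictions are widely studied in worst-case analysis [MV22], including general models of online advice [EGPS23]. Braverman, Dharangutte, Shah and Wang [BDSW24] study offline approximation of the maximum independent set, given noisy membership labels for an optimal solution. We know of no earlier sharp threshold for online independent sets in dense random graphs with noisy advice.

**Borrowed Tools.** Definition 1.1 is a uniform version of insertion tolerance from percolation theory; see [LS99]. The use of stopping times follows [GKW25, DKM25]. The tuples in Lemma 5.4, in which each set contributes new vertices, are modelled on [Wei22]. Stability of strongly convex minimizers is standard in learning theory [BE02]. Lemma 5.6 is a sampling version of the fingerprint method [KW82, GGR98]. Taking one side first is the rule used for sparse bipartite graphs in [PW24], and our analysis of greedy is an instance of the differential equation method [Wor95].

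## 3 Main Results

Throughout, $p$ and $\gamma$ are fixed and $n\to\infty$. The advice and the algorithm may depend on $n$.

### 3.1 Algorithmic Setting

**Definition 3.1.** An *online algorithm with advice* first receives $\Pi$ and a random seed $\omega$ independent of $(G,\Pi)$. In each of $2n$ rounds, a new labelled vertex arrives and its edges to all earlier vertices are revealed. The algorithm then irrevocably accepts or rejects it. The set $I_t$ accepted in the first $t$ rounds must be independent, and the output is $I=I_{2n}$. There are two arrival models.

- In *adaptive order* (ad), the algorithm selects the next vertex using everything it has seen.
- In *random order* (ro), the vertices follow a uniformly random permutation $\sigma$, independent of $(G,\Pi,\omega)$ and disclosed one vertex at a time.

Adaptive order without advice is the model of [DKM25, Definition 3.2].

### 3.2 Algorithmic Results

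For $\lambda>0$, let $a_{\rm ad}(\lambda)$ be the unique positive solution of
$$a=\frac1\gamma+\frac{e^{-\lambda\gamma a}}{1-\gamma}.\tag{3.1}$$
To define the other threshold, associate with each $a>0$ the quantities
$$x=\gamma a,\qquad y=(1-\gamma)a,\qquad P=1-e^{-\lambda x},\qquad Q=1-e^{-\lambda y},$$
$$\Lambda=\int_0^1\frac{ds}{(1-Ps)(1-Qs)},\qquad \Psi_\lambda(a)=\frac{\Lambda}{\lambda(1/P+1/Q)}.\tag{3.2}$$
Evaluating the integral gives
$$\Psi_\lambda(a)=\frac{y-x}{Q/P-P/Q}\quad(\gamma<\tfrac12),\qquad \Psi_\lambda(a)=\frac{e^{\lambda x}-1}{2\lambda}\quad(\gamma=\tfrac12).$$
By (3.2), $\Psi_\lambda$ increases strictly and continuously from $0$ to $\infty$. Put
$$a_{\rm ro}(\lambda)=\max\{1/\gamma,\ \Psi_\lambda^{-1}(1)\}.\tag{3.3}$$

**Theorem 3.2.** *Fix $\lambda>0$, a model $*\in\{{\rm ad},{\rm ro}\}$ and $0<a<a_*(\lambda)$. In this model, there is an online algorithm with advice $H_{\lambda/\ell}$ that runs in time $n^{O(\log n)}$ and whp outputs a $\gamma$-balanced independent set of size at least $a\ell$.*

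No other advice with the same uncertainty does better.

**Theorem 3.3.** *Fix $\lambda>0$, a model $*\in\{{\rm ad},{\rm ro}\}$ and $a>a_*(\lambda)$. For any $(\lambda/\ell)$-uncertain advice and any online algorithm in this model, the probability of outputting a $\gamma$-balanced independent set of size at least $a\ell$ is $o(1)$.*

**Corollary 3.4.** *Fix $\epsilon\in(0,1)$.*

1. *If $\eta\ell\to\infty$, then in either model an algorithm with $\eta$-uncertain advice reaches $(1+\epsilon)\alpha_{\rm COMP}$ with probability $o(1)$.*
2. *If $\eta\ell\to0$, then in either model some algorithm with advice $H_\eta$ reaches $(1-\epsilon)\alpha_{\rm STAT}$ whp.*
3. *The equation $\Psi_\lambda(1/\gamma)=1$ has a unique solution $\lambda_c(\gamma)>0$. We have $a_{\rm ro}(\lambda)=1/\gamma$ if and only if $\lambda\ge\lambda_c(\gamma)$.*

*Proof.* In part 1, the advice is eventually $(\lambda/\ell)$-uncertain for each fixed $\lambda$, and $a_{\rm ad}(\lambda)\to1/\gamma$ as $\lambda\to\infty$. This also covers random order, which an adaptive algorithm can simulate.

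In part 2, the algorithm can resample its copy to raise the noise level to $\lambda/\ell$ for any fixed $\lambda$. As $\lambda\to0$ we have $\Psi_\lambda(a)\to\gamma(1-\gamma)a$, so Theorem 3.2 applies with a small enough $\lambda$.

For part 3, fix $a=1/\gamma$. If $x<y$, then $Q/P$ decreases strictly to $1$ as $\lambda$ grows, because its logarithmic derivative is $y/(e^{\lambda y}-1)-x/(e^{\lambda x}-1)<0$. The two closed forms now show that $\Psi_\lambda(1/\gamma)$ increases strictly from $1-\gamma$ to $\infty$. ∎

**Remark 3.5.** The bound $o(1)$ in Theorem 3.3 is weaker than the bound $\exp(-\Omega(\log^2n))$ proved without advice in [DKM25]. Some loss is necessary. A balanced independent set of size $(1-\epsilon)\alpha_{\rm STAT}$ chosen from $H_{\lambda/\ell}$ is independent in $G$ with probability $(1-\lambda/\ell)^{O(\ell^2)}=n^{-O(1)}$.

### 3.3 Comparison with $G(n,p)$

Definitions 1.1 and 3.1, and the noisy copy, have direct analogues in $G(n,p)$.

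**Theorem 3.6.** *Fix $\lambda>0$ and either arrival model, and let $a_0=\max\{1,\ln(1+2\lambda)/\lambda\}$. For fixed $a<a_0$, some online algorithm with advice $H_{\lambda/\ell}$ finds an independent set of size at least $a\ell$ in $G(n,p)$ whp. For fixed $a>a_0$, every online algorithm with $(\lambda/\ell)$-uncertain advice does so with probability $o(1)$.*

## 4 Achievability Result: Proof of Theorem 3.2

We use two results of [DKM25], valid for all fixed $p$, $\gamma$ and $\epsilon>0$. By their Theorem 3.1, $G_{\rm bip}(n,p)$ whp contains a $\gamma$-balanced independent set of size at least $(1-\epsilon)\alpha_{\rm STAT}$. By their Theorem 3.4, a polynomial-time online algorithm that needs no control over the order whp finds one of size at least $(1-\epsilon)\alpha_{\rm COMP}$.

Let $\eta=\lambda/\ell$, and suppose that the constants $A,B>0$ satisfy $1/A+1/B>1$. Apply the first result with balance parameter $\min\{A,B\}/(A+B)$. Whp, $H_\eta$ has an independent set with $\lfloor A\ell\rfloor$ vertices on one side and $\lfloor B\ell\rfloor$ on the other. The algorithm finds such a pool by exhaustive search, and we name these two sides $L$ and $R$ respectively. Given $H_\eta$, the pairs in the pool are edges of $G$ independently with probability $\eta$.

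All vertices outside the pool are rejected. Put $k=\lceil a\ell\rceil$, and set quotas of $\lfloor\gamma k\rfloor$ on the left and $k-\lfloor\gamma k\rfloor$ on the right. It suffices to fill both exactly.

### 4.1 Adaptive Order

Since $a<a_{\rm ad}(\lambda)$, we have $1/x+e^{-\lambda x}/y>1$. Choose $A>x$ and $B>ye^{\lambda x}$ with $1/A+1/B>1$.

The algorithm first fills the left quota from the pool. It then inspects the right vertices of the pool, accepting compatible ones until the right quota is full. Each is compatible independently with probability $(1-\eta)^{x\ell+O(1)}=e^{-\lambda x}+o(1)$. Since $Be^{-\lambda x}>y$, there are enough of them whp.

### 4.2 Random Order

The algorithm of [DKM25] handles $a<1/\gamma$. Otherwise, choose $a'>a$ with $\Psi_\lambda(a')<1$, and let $x,y,P,Q,\Lambda$ be associated with $a'$. Take
$$A=\Lambda P/\lambda,\qquad B=\Lambda Q/\lambda.$$
Then $1/A+1/B=1/\Psi_\lambda(a')>1$. The algorithm simulates greedy on the pool. It accepts each vertex selected by greedy, unless the quota on that side is already full.

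Let $\ell u(t)$ and $\ell v(t)$ count the left and right vertices selected by greedy when a fraction $t$ of the pool has arrived. Given the order and the past, an arriving left vertex is selected with probability $(1-\eta)^{\ell v}=e^{-\lambda v}+o(1)$. By Azuma's inequality, whp $\ell u$ stays within $o(\ell)$ of the running sum of these probabilities.

By Hoeffding's inequality for sampling without replacement, whp the first $i$ pool vertices include $iA/(A+B)+o(\ell)$ left vertices, uniformly in $i$. Since $e^{-\lambda v}$ is bounded and monotone, summation by parts gives the first of the following estimates. The second is symmetric:
$$u(t)=A\int_0^te^{-\lambda v(s)}ds+o(1),\qquad v(t)=B\int_0^te^{-\lambda u(s)}ds+o(1).$$
Both hold uniformly in $t$. By Grönwall's inequality, $(u,v)$ converges in probability to the solution of $u'=Ae^{-\lambda v}$, $v'=Be^{-\lambda u}$ started at the origin. That solution is
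$$e^{-\lambda u}=1-Ps,\qquad e^{-\lambda v}=1-Qs,\qquad\text{where } s'=\Lambda(1-Ps)(1-Qs),\quad s(0)=0.$$
The definition of $\Lambda$ gives $s(1)=1$, so the solution ends at $(x,y)$. As $a'>a$, both quotas are filled whp. ∎

## 5 Impossibility Result: Proof of Theorem 3.3

Let $V=L\cup R$ and $\eta=\lambda/\ell$. The *profile* of $C\subseteq V$ is $(|C\cap L|/\ell,|C\cap R|/\ell)$. For a set $C$ with profile $(u,v)$, define
$$D(C)=(u-1)(v-1).$$
For a vertex $w$, let $\ell\,h(w)$ be the number of vertices on the opposite side that are accepted before $w$ arrives.

The theorem follows from two propositions. The first says that a successful run eventually draws almost all its vertices from one pool $Z$.

**Proposition 5.1.** *Fix $\lambda>0$ and $x>1$. There is $M=M(x)$ such that the following holds for every sufficiently large fixed integer $J$, with $\zeta=1/J$. Consider any online algorithm with $\eta$-uncertain advice. Whp, if its output $I$ has at least $x\ell$ vertices on each side, then there are a time $\tau$ and a set $Z$ of vertices arriving after $\tau$ such that, with $S=I_\tau$:*

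- **(C1)** *The profile of $S$ lies in $[0,1]^2$, $|Z|\le M\ell$, and $|I\setminus(S\cup Z)|\le\zeta\ell$.*
- **(C2)** *$D(S\cup Z)\le D(S)+(M+3)\zeta$.*
- **(C3)** *If $Z'$ consists of the vertices of $Z$ on one side that arrive in some time interval, then*
$$\sum_{w\in Z'\cap I}e^{\lambda h(w)}\le e^{\lambda\zeta}\big(|Z'|+\zeta\ell\big).$$
- **(C4)** *In random order, for each $i\le|Z|$, the number of left vertices among the first $i$ arrivals from $Z$ is within $\zeta\ell$ of $i|Z\cap L|/|Z|$.*

The second solves the limiting control problems.

**Proposition 5.2.** *Let $a>1/\gamma$, $x=\gamma a$ and $y=(1-\gamma)a$. Let $(u,v):[0,1]\to\mathbb R^2$ be a Lipschitz path from $(0,0)$ to $(x,y)$ with nondecreasing coordinates. Let $A,B>0$ satisfy $1/A+1/B\ge1$.*

1. *If $\int e^{\lambda v}du\le A$ and $\int e^{\lambda u}dv\le B$, then $a\le a_{\rm ad}(\lambda)$.*
2. *If $u'e^{\lambda v}\le A$ and $v'e^{\lambda u}\le B$ almost everywhere, then $\Psi_\lambda(a)\le1$.*

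We first deduce the theorem, and then prove the propositions in Sections 5.1–5.6.

*Proof of Theorem 3.3.* Choose $a'\in(a_*(\lambda),a)$, and put $x=\gamma a'>1$ and $y=(1-\gamma)a'$. Suppose that the success probability does not tend to zero. For every large $J$, we can then select some $n\ge J$ and a successful outcome satisfying the conclusions of Proposition 5.1. After exchanging the sides if necessary, the profile of $I$ is at least $(x,y)$ in each coordinate.

For $t=i/|Z|$, let $Z_t$ consist of the first $i$ arrivals from $Z$. Let $(\bar u(t),\bar v(t))$ be the profile of $Z_t$, and let $(u(t),v(t))$ be the profile of $S\cup(I\cap Z_t)$. Interpolate linearly. These functions are bounded, nondecreasing and $M$-Lipschitz, and the mesh $1/|Z|$ tends to zero by (C1). For mesh points $s<t$, (C3) gives
$$(u(t)-u(s))e^{\lambda v(s)}\le e^{\lambda\zeta}\big(\bar u(t)-\bar u(s)+\zeta\big),$$
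and likewise on the other side.

Let $J\to\infty$ along a subsequence on which all four functions converge uniformly, and keep the same names for the limits. Almost everywhere,
$$u'e^{\lambda v}\le\bar u',\qquad v'e^{\lambda u}\le\bar v'.\tag{5.1}$$
By (C1), the path starts at some $(u_0,v_0)\in[0,1]^2$ and has $u(1)\ge x$ and $v(1)\ge y$. By (C2),
$$0<(x-1)(y-1)\le(u_0+\bar u(1)-1)(v_0+\bar v(1)-1)\le(1-u_0)(1-v_0).$$
In particular $u_0,v_0<1$. Put $A=\bar u(1)/(1-u_0)$ and $B=\bar v(1)/(1-v_0)$. The last inequality says that $(A-1)(B-1)\le1$, or equivalently $1/A+1/B\ge1$.

To move the starting point to the origin, define
$$\hat u=\min\Big\{u,\frac{u-u_0}{1-u_0},x\Big\},\qquad \hat v=\min\Big\{v,\frac{v-v_0}{1-v_0},y\Big\}.$$
This path runs from $(0,0)$ to $(x,y)$, because $(u-u_0)/(1-u_0)\ge u$ whenever $u\ge1$. Moreover $\hat u'\le u'/(1-u_0)$ and $\hat v\le v$. Hence (5.1) gives $\hat u'e^{\lambda\hat v}\le\bar u'/(1-u_0)$, and similarly on the other side.

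Integrating, we obtain the hypothesis of Proposition 5.2(1). In random order, (C4) makes $\bar u$ and $\bar v$ linear, so the hypothesis of part 2 also holds. In either model $a'\le a_*(\lambda)$, a contradiction. ∎

### 5.1 Forbidden Tuples of Sparse Sets

Until the end of Section 5.5, fix
$$x_0=\frac{1+x}2,\qquad M=2x_0+\frac6{x_0-1},\qquad \beta=\frac{\zeta^2}{64},$$
and take $J$ large enough that $2\zeta\le\min\{1,(x-1)^2\}$. Implicit constants may depend on $p,\lambda,x,\zeta$.

Write $E(C)$ for the number of edges spanned by $C$. Call $C$ *sparse* if $E(C)\le\ell^{1.9}$. Call it *wide* if both coordinates of its profile are at least $x_0$, and *small* if both are at most $1$.

The function $D$ is increasing on wide sets, and it is nonnegative and decreasing on small sets. One vertex changes $D$ by at most $2/\ell$ among small sets, and by at most $2M/\ell$ among sets of size at most $(M+1)\ell$. The spare factor of two will be used in Section 6.

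Let $\mathrm{Pair}(C)=(C\cap L)\times(C\cap R)$, and put
$$\Phi(C_1,\dots,C_k)=\frac{|\bigcup_iC_i|}{\ell}-\frac{|\bigcup_i\mathrm{Pair}(C_i)|}{\ell^2}.$$
For a single set,
$$\Phi(C)=1-D(C).\tag{5.2}$$

**Lemma 5.3.** *For each fixed $m$, whp every tuple of at most $m$ sparse sets, each of size at most $M\ell$, has $\Phi\ge-\zeta/3$.*

*Proof.* For $s\le mM\ell$, at most $m(2n)^s2^{ms}=b^{s\ell}e^{O(\ell)}$ tuples have a union of size $s$. If such a tuple has $\Phi<-\zeta/3$, it covers $N>s\ell+\zeta\ell^2/3$ pairs, where $N=O(\ell^2)$. If its sets are sparse, at most $r=\lfloor m\ell^{1.9}\rfloor$ of these pairs are edges. This has probability at most $\binom Nr b^{-(N-r)}=b^{-N}e^{o(\ell^2)}$. The union bound is $b^{-\zeta\ell^2/3}e^{o(\ell^2)}=o(1)$. ∎

For a small set $S$, define
$$\mathcal C(S)=\big\{C\text{ wide}:\ |C|\le M\ell,\ \ |S\setminus C|\le\zeta\ell/8,\ \ D(C)\ge D(S)+\zeta\big\}.$$
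This family does not depend on the graph.

**Lemma 5.4.** *There is a constant $K_1$ such that whp $G$ has the following properties.*

1. *Every sparse wide set $C$ has $|C|\le M\ell$ and $D(C)\le1+\zeta$.*
2. *For every small $S$, there is a set $W$ with $|W|\le K_1\ell$ such that $|C\setminus W|\le\beta\ell$ for every sparse $C\in\mathcal C(S)$.*

*Proof.* Work on the event of Lemma 5.3, with $m$ a large constant. By (5.2), sparse sets of size at most $M\ell$ have $D\le1+\zeta$. A larger sparse wide set would contain $\lfloor M\ell/2\rfloor$ vertices on one side and $\lceil x_0\ell\rceil$ on the other. For large $n$, these form a sparse set of size at most $M\ell$ with $D\ge3$, which is impossible. This proves part 1.

For part 2, select sparse sets $C_1,C_2,\ldots\in\mathcal C(S)$ for as long as possible, requiring each to contain more than $\beta\ell$ vertices outside the earlier sets. For $k\ge2$, let $X=C_k\cap\bigcup_{i<k}C_i$. Every pair in $\mathrm{Pair}(C_k)\setminus\mathrm{Pair}(X)$ is new, so
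$$\Phi(C_1,\dots,C_k)-\Phi(C_1,\dots,C_{k-1})\le\Phi(C_k)-\Phi(X)=D(X)-D(C_k).\tag{5.3}$$

*Case 1: some coordinate of the profile of $X$ is at most $1$.* Either $X$ is small or $D(X)\le0$. In both situations $D(X)\le D(X\cap S)$. Since $X\supseteq C_1\cap C_k$, it omits at most $\zeta\ell/4$ vertices of $S$. Hence $D(X)\le D(S)+\zeta/2$, and (5.3) is at most $-\zeta/2$.

*Case 2: both coordinates exceed $1$.* One coordinate of $C_k$ exceeds that of $X$ by at least $\beta/2$. As $C_k$ is wide, (5.3) is at most $-\beta(x_0-1)/2$.

Thus each step lowers $\Phi$ by a positive constant independent of $m$, starting from $\Phi(C_1)\le1$. For large $m$, Lemma 5.3 forces the selection to stop before $m$ sets are chosen. Take $W$ to be their union, and $K_1=mM$. ∎

We call $G$ *typical* if it has both properties in Lemma 5.4.

### 5.2 A Stable Cover

We next replace $W$ by a random set that reveals little about any one pair.

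**Lemma 5.5.** *There is a constant $K$ with the following property. To every graph $G$ on $(L,R)$ and every small set $S$, one can assign a set $U^+_{G,S}$ of size at most $K\ell$ and a probability distribution $\nu_{G,S}$ on its subsets, such that:*

1. *If $G$ and $G'$ differ in one pair, then $d_{\rm TV}(\nu_{G,S},\nu_{G',S})=O(\ell^{-2/5})$.*
2. *If $G$ is typical, $C\in\mathcal C(S)$ and $E(C)\le\ell^{7/4}$, then $U\sim\nu_{G,S}$ satisfies $|C\setminus U|\le7\beta\ell$ with probability $1-O(1/\ell)$.*

*Proof.* Put $\kappa=\beta/K_1$. For $f\in[0,1]^V$, define
$$\mathcal L_G(f)=\max_{C\in\mathcal C(S)}\Big(\sum_{w\in C}(1-f_w)-\ell^{-4/5}E(C)\Big)_++\kappa\|f\|_2^2,$$
where an empty maximum is zero. This function is strongly convex. Let $f$ be its minimizer, and set
$$\theta_w=\pi\,(f_w-\tfrac12)_+\in[0,\tfrac\pi2].$$
Under $\nu_{G,S}$, each vertex $w$ is included independently with probability $\sin^2\theta_w$. Only vertices of $U^+_{G,S}=\{w:f_w>\frac12\}$ can be included. Since $\kappa\|f\|_2^2\le\mathcal L_G(0)\le M\ell$, we may take $K=4M/\kappa$.

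For part 1, let $f',\theta'$ correspond to $G'$. Strong convexity gives
$$\mathcal L_G(f')-\mathcal L_G(f)\ge\kappa\|f-f'\|_2^2,\qquad \mathcal L_{G'}(f)-\mathcal L_{G'}(f')\ge\kappa\|f-f'\|_2^2.$$
The two objectives differ by at most $\ell^{-4/5}$ everywhere. Adding the inequalities gives $\|f-f'\|_2^2\le\ell^{-4/5}/\kappa$. The Hellinger affinity of the two product measures is $\prod_w\cos(\theta_w-\theta'_w)$. Therefore
$$d_{\rm TV}^2\le1-\prod_w\cos^2(\theta_w-\theta'_w)\le\sum_w(\theta_w-\theta'_w)^2\le\pi^2\ell^{-4/5}/\kappa.$$

For part 2, take $W$ from Lemma 5.4. A set that is not sparse has penalty $\ell^{-4/5}E(C)>\ell^{1.1}>M\ell$, so it contributes zero to the maximum. Hence $\mathcal L_G(f)\le\mathcal L_G(\mathbf 1_W)\le2\beta\ell$. For the given set $C$, this implies
$$\sum_{w\in C}(1-f_w)\le2\beta\ell+\ell^{19/20}.$$
Each $w$ is omitted with probability $\cos^2\theta_w\le\frac\pi2-\theta_w\le\pi(1-f_w)$. Thus $|C\setminus U|$ has mean at most $2\pi\beta\ell+o(\ell)$ and variance at most $M\ell$. Chebyshev's inequality completes the proof. ∎

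### 5.3 Fingerprints

Let $T_1$ and $T_2$ be independent random subsets of $V$, containing each vertex independently with probabilities $\ell^{-1/4}$ and $\ell^{-1/2}$ respectively. Put $T=T_1\cup T_2$. Given a set $U$ and $F\subseteq U$, let $N_F$ be the set of vertices of $U$ with no neighbor in $F$.

**Lemma 5.6.** *Fix a graph, a set $U$ with $|U|\le K\ell$, and an independent set $I'\subseteq U$. With probability $1-o(1)$, uniformly in these choices, $|U\cap T|\le\ell^{4/5}$ and some $F\subseteq U\cap T$ satisfies*
$$|I'\setminus N_F|\le\ell^{14/15},\qquad E(N_F)\le\ell^{7/4}.$$

*Proof.* By Markov's inequality, whp $|U\cap T|\le\ell^{4/5}$ and $|U\cap T_2|\le\ell^{3/5}$. Define
$$F_1=I'\cap T_1,\qquad F_2=N_{F_1}\cap T_2,\qquad F=F_1\cup F_2.$$
A vertex with more than $\ell^{1/3}$ neighbors in $I'$ belongs to $N_{F_1}$ with probability at most $\exp(-\ell^{1/12})$. Whp no such vertex belongs to $N_{F_1}$. Since $I'\subseteq N_{F_1}$, it follows that $|I'\setminus N_F|\le|F_2|\,\ell^{1/3}\le\ell^{14/15}$.

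Given $T_1$, a vertex with more than $\ell^{2/3}$ neighbors in $N_{F_1}$ belongs to $N_F$ with probability at most $\exp(-\ell^{1/6})$. Whp no such vertex belongs to $N_F$. As $N_F\subseteq N_{F_1}$, we get $E(N_F)\le K\ell^{5/3}\le\ell^{7/4}$. ∎

### 5.4 Acceptance Rates

Let $\tau$ be a stopping time of the run for which $S=I_\tau$ is always small. Take $T_1,T_2$ independent of $(G,\Pi,\omega,\sigma)$, and write
$$\Xi=(\Pi,\omega,\sigma,T_1,T_2),$$
omitting $\sigma$ in adaptive order. The run is a function of $(\Xi,G)$, and $\Xi$ is still $\eta$-uncertain. Given $(\Xi,G)$, sample $U\sim\nu_{G,S}$. The sets $U,T_1,T_2$ are used only in the analysis.

Let $U^\circ$ consist of the vertices of $U\setminus T$ that arrive after $\tau$. Our candidate pools are
$$Z_F=N_F\cap U^\circ,\qquad F\subseteq U\cap T.$$
For $w\in U^\circ$, let $d(w)$ count the vertices of $U\setminus T$ on the opposite side that are accepted before $w$ arrives.

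**Lemma 5.7.** *Whp the following hold for all $F\subseteq U\cap T$.*

1. *If $Z'$ consists of the vertices of $Z_F$ on one side that arrive in some time interval, then*
$$\sum_{w\in Z'\cap I}(1-\eta)^{-d(w)}\le|Z'|+2\ell^{0.95}.$$
2. *In random order, $Z_F$ satisfies (C4) whenever it is nonempty.*

*Proof.* Call a pair *live* if both endpoints lie in $U\setminus T$ and at least one lies in $U^\circ$. Put $r_e=\mathbb P[G_e=1\mid\Xi,G_{-e},U]$.

**Step 1: disclosing $U$ removes little uncertainty.** We claim that
$$\mathbb E\sum_{e\text{ live}}(\eta-r_e)_+=O(\ell^{3/5}).\tag{5.4}$$
Fix $e$ and condition on $(\Xi,G_{-e})$. These data determine whether $e$ is still unrevealed at time $\tau$. If it is not, then it is not live. If it is, then the data also determine $S$.

In the latter case, let $\mu\ge\eta$ be the conditional probability that $G_e=1$. Let $\nu_0$ and $\nu_1$ be the laws of $U$ for the two values of $G_e$. For each possible value $X$ of $U$, Bayes' rule gives
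$$\begin{aligned}\mathbb P[U=X\mid\Xi,G_{-e}]\,(\eta-r_e)&=\eta(1-\mu)\nu_0(X)-(1-\eta)\mu\,\nu_1(X)\\&\le\eta(1-\mu)\big(\nu_0(X)-\nu_1(X)\big).\end{aligned}$$
Take positive parts and sum over the sets $X$ containing both endpoints of $e$. Only sets in the support of $\nu_0$ contribute. By Lemma 5.5(1),
$$\mathbb E\big[(\eta-r_e)_+\mathbf 1_{\{e\text{ live}\}}\big]\le O(\eta\,\ell^{-2/5})\ \mathbb P\big[G_e=0,\ e\subseteq U^+_{G,S}\big].$$
The set $U^+_{G,S}$ contains at most $K^2\ell^2$ pairs. Summing over $e$ proves (5.4).

**Step 2: one arrival.** List $U^\circ$ as $z_1,\dots,z_N$ in order of arrival. Let $\mathcal H_k$ be generated by:

- $\Xi$, $U$, and the run through time $\tau$;
- the statuses of all pairs that are not live;
- the run until $z_{k+1}$ has been named but its edges have not been revealed, or the whole run if $k\ge N$.

Pairs meeting $T$ are not live. Hence $N$ and all the sets $Z_F$ are $\mathcal H_0$-measurable.

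Fix $k\le N$ and let $d=d(z_k)$. List the pairs joining $z_k$ to the vertices counted by $d$ as $e_1,\dots,e_d$, in order of label. These pairs are live, and the list is $\mathcal H_{k-1}$-measurable. Define
$$Y_k=(1-\eta)^{-d}\prod_{i=1}^d(1-G_{e_i}).$$
Then $Y_k$ is $\mathcal H_k$-measurable and $0\le Y_k\le K_2:=(1-\eta)^{-K\ell}=O(1)$. If $z_k$ is accepted, then $Y_k=(1-\eta)^{-d(z_k)}$. Telescoping the product gives
$$Y_k-1=\sum_{i=1}^d(1-\eta)^{-i}\Big(\prod_{i'<i}(1-G_{e_{i'}})\Big)(\eta-G_{e_i}).\tag{5.5}$$

On the event $e_i=e$, changing $G_e$ while holding $(\Xi,G_{-e},U)$ fixed changes none of the data generating $\mathcal H_{k-1}$. So for every bounded $\mathcal H_{k-1}$-measurable $g$, the variable
$$g\,\mathbf 1_{\{e_i=e\}}\prod_{i'<i}(1-G_{e_{i'}})$$
is a function of $(\Xi,G_{-e},U)$. We may therefore replace $G_{e_i}$ by $r_{e_i}$ when taking the conditional expectation of (5.5). This yields
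$$\mathbb E[Y_k\mid\mathcal H_{k-1}]\le1+\Delta_k,\qquad \Delta_k=K_2\,\mathbb E\Big[\sum_i(\eta-r_{e_i})_+\Bigm|\mathcal H_{k-1}\Big].$$
Each live pair is listed for at most one $k$. By (5.4) and Markov's inequality, whp $\sum_k\Delta_k\le\ell^{0.95}$.

**Step 3: all pools at once.** Condition on $\mathcal H_0$, and assume $|U\cap T|\le\ell^{4/5}$, which holds whp. Fix $F$, a side, and an interval of indices $k$. Whether $z_k$ lies in $Z_F$ and on that side is $\mathcal H_{k-1}$-measurable. By Azuma's inequality, the sum of $Y_k-\mathbb E[Y_k\mid\mathcal H_{k-1}]$ over these indices exceeds $\ell^{0.95}$ with probability $\exp(-\Omega(\ell^{0.9}))$. There are only $\exp(O(\ell^{4/5}))$ choices, so a union bound proves part 1.

For part 2, condition instead on $G,\Pi,\omega,T_1,T_2,U$ and the first $\tau$ arrivals. This fixes every $Z_F$. The remaining order is still uniform, because $\tau$ is a stopping time and the law of $U$ depends only on $(G,S)$. By Hoeffding's inequality, a given $F$ and $i$ violate (C4) with probability $\exp(-\Omega(\ell))$. The same union bound applies. ∎

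### 5.5 Confinement: Proof of Proposition 5.1

For $1\le j\le J$, let $\tau_j$ be the first $t\ge0$ with $D(I_t)\le j\zeta$, or $2n$ if there is no such time. Put $S_j=I_{\tau_j}$.

We have $D(\varnothing)=1$, and a small set with $D>\zeta$ has both coordinates below $1-\zeta$. So for large $n$ the accepted set stays small through time $\tau_j$. If $I$ is wide, the level $j\zeta$ is reached, and
$$j\zeta-2/\ell\le D(S_j)\le j\zeta.\tag{5.6}$$
Sample $T_1,T_2$, and a set $U_j\sim\nu_{G,S_j}$ for each $j$, as in Section 5.4. Whp, $G$ is typical and the conclusions of Lemma 5.7 hold for all $J$ stopping times.

Suppose that $I$ has at least $x\ell$ vertices on each side. Call $j\in\{1,\dots,J\}$ *certified* if some set $C$ satisfies
$$E(C)\le\ell^{7/4},\qquad |I\setminus C|\le8j\beta\ell,\qquad D(C)\ge(j+1)\zeta.$$
The set $C=I$ certifies $j=1$. Let $j$ be the largest certified index, and choose a witness $C$. Both choices depend only on $(G,I)$, so they can be made before the auxiliary sets are sampled.

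Since $8j\beta\le\zeta/8$, the set $C$ is wide and omits at most $\zeta\ell/8$ vertices of $S_j$. By typicality and (5.6), $C\in\mathcal C(S_j)$. Lemma 5.5(2) now gives $|I\setminus U_j|\le(8j+7)\beta\ell$ whp.

Apply Lemma 5.6 to $U_j$ and $I'=I\cap U_j$. Whp $|U_j\cap T|\le\ell^{4/5}$, and some $F\subseteq U_j\cap T$ satisfies
$$E(N_F)\le\ell^{7/4},\qquad |I\setminus N_F|\le8(j+1)\beta\ell\le\zeta\ell/4.\tag{5.7}$$
The set $N_F$ is sparse and wide, so $|N_F|\le M\ell$. Moreover,
$$D(N_F)<(j+2)\zeta\le D(S_j)+3\zeta.\tag{5.8}$$
For $j<J$, the first inequality holds because otherwise $N_F$ would certify $j+1$. For $j=J$, it follows from Lemma 5.4(1).

Take $\tau=\tau_j$, $S=S_j$ and $Z=Z_F$. A vertex of $I$ outside $S\cup Z$ lies in $I\setminus N_F$ or in $U_j\cap T$. This proves (C1).

The set $S\cup Z$ is therefore wide. Using (5.7) and (5.8),
$$D(S\cup Z)\le D(S\cup N_F)\le D(N_F)+M\zeta\le D(S)+(M+3)\zeta,$$
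which is (C2).

At most $\zeta\ell$ vertices of $I$ lie outside $U_j\setminus T$. Hence $d(w)\ge(h(w)-\zeta)\ell$, and so $(1-\eta)^{-d(w)}\ge e^{\lambda(h(w)-\zeta)}$. Lemma 5.7 gives (C3) and (C4). ∎

### 5.6 Optimal Paths: Proof of Proposition 5.2

Recall $P$, $Q$ and $\Lambda$ from Section 3.2.

**Adaptive Order.** Put $\Gamma=\int v\,du\ge0$, so that $\int u\,dv=xy-\Gamma$. By convexity, $e^{-\lambda v}\le1-Qv/y$ and $e^{-\lambda u}\le1-Pu/x$ along the path. The Cauchy–Schwarz inequality now gives
$$\begin{aligned}1\le\frac1A+\frac1B&\le\frac1{x^2}\int e^{-\lambda v}du+\frac1{y^2}\int e^{-\lambda u}dv\\&\le\frac1x+\frac{1-P}y-\frac{\Gamma\,(yQ-xP)}{x^2y^2}\ \le\ \frac1x+\frac{e^{-\lambda x}}y.\end{aligned}$$
The last step uses $y\ge x$. Multiplying by $a$ and comparing with (3.1) proves part 1.

**Random Order.** This argument uses only that $x,y>1$, and (3.2) is symmetric in $x$ and $y$. We may therefore assume $P/A\ge Q/B$. Set $\rho=A/B\in(0,P/Q]$, and introduce the strictly decreasing parameter
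$$s(t)=\lambda\int_t^1e^{-\lambda(u(t')+v(t'))}\,dt'.$$
The hypothesis gives $-(e^{-\lambda u})'\le\lambda Ae^{-\lambda(u+v)}$, and similarly for $v$. Integrating from $t$ to $1$,
$$e^{-\lambda u}\le1-P+As,\qquad e^{-\lambda v}\le\min\{1,\,1-Q+Bs\}.$$
At $t=0$, the first bound shows that $s(0)\ge P/A$. Consequently
$$\lambda=\int_0^{s(0)}e^{\lambda(u+v)}ds\ \ge\int_0^{P/A}\frac{ds}{(1-P+As)\min\{1,1-Q+Bs\}}=\frac{\lambda x+g(\rho)}A,\tag{5.9}$$
where
$$g(\rho)=\int_0^Q\frac{\rho}{1-P+\rho z}\cdot\frac{Q-z}{1-Q+z}\,dz.$$
For the last equality in (5.9), the integral without the minimum equals $\lambda x/A$, and the substitution $z=Bs$ turns the remainder into $g(\rho)/A$.

The condition $1/A+1/B\ge1$ means that $A\le1+\rho$. By (5.9), the function
$$\varphi(r)=\lambda x+g(r)-\lambda(1+r)$$
therefore satisfies $\varphi(\rho)\le0$. It is concave, since the integrand defining $g(r)$ is concave in $r$. Also $\varphi(0)=\lambda(x-1)>0$. As $\rho\le P/Q$, it follows that $\varphi(P/Q)\le0$.

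Finally, the integral identity in (5.9) with $A=P$ and $B=Q$ reads $\lambda x+g(P/Q)=P\Lambda$. Thus $P\Lambda\le\lambda(1+P/Q)$, which says that $\Psi_\lambda(a)\le1$. ∎

## 6 Erdős–Rényi Graphs: Proof of Theorem 3.6

**Achievability.** Greedy handles $a<1$ [GM75]. For any fixed $A<2$, the noisy copy whp contains an independent set of size $\lfloor A\ell\rfloor$ [BE76]. Run greedy on this pool, in either arrival model. The argument of Section 4.2 gives the limiting equation $u'=Ae^{-\lambda u}$ with $u(0)=0$. Hence $u(1)=\ln(1+\lambda A)/\lambda$, and we take $A$ close to $2$.

**Impossibility.** Fix $x\in(a_0,a)$. Assign to a set $C$ the profile $(|C|/\ell,|C|/\ell)$, and let $\mathrm{Pair}(C)=\binom C2$. Read both "one side" and "the opposite side" as the whole vertex set.

The monotonicity and Lipschitz bounds for $D$ in Section 5.1 remain valid, and so does Lemma 5.3. For sets of size $O(\ell)$, identity (5.2) becomes
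$$\Phi(C)=\tfrac12(1-D(C))+O(1/\ell).$$
This identity was used only in Lemma 5.4. It still gives $D(C)\le1+2\zeta/3+o(1)\le1+\zeta$ for sparse sets of size at most $M\ell$. Applying this to a subset of size $\lfloor M\ell\rfloor$ excludes larger sparse sets, since $M>3$. The decrements in (5.3) are halved, up to $o(1)$, which changes only $K_1$.

Sections 5.2–5.5 make no other use of bipartiteness in proving (C1)–(C3), so these three conclusions hold. The limiting argument in the proof of Theorem 3.3 then gives $\hat u=\hat v$ and $A=B$. The condition $1/A+1/B\ge1$ becomes $A\le2$, and therefore
$$\frac{e^{\lambda x}-1}{\lambda}=\int e^{\lambda\hat u}\,d\hat u\le2.$$
This contradicts $x>\ln(1+2\lambda)/\lambda$. ∎
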